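# THE COST OF A CONVEX LOSS IN STRUCTURED SCATTER MATRIX ESTIMATION UNDER T-DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For t-distributed data, the Cramér-Rao bound on a scatter matrix with convex structure can be reached in two steps: unstructured maximum likelihood, then a convex fit. This paper asks whether one convex step could do as well. We consider all M-estimators whose loss is convex in the scatter matrix and Fisher consistent, with a square-integrable subgradient. The degrees of freedom are finite and known. For every affine structure with at least two parameters, Toeplitz included, such an estimator attains the bound at most on a nowhere dense set. We then construct one affine structure of $10\times10$ matrices on which every such estimator has worst-case efficiency zero. When a $2\times2$ noise block has condition number at most $\chi$, the best achievable worst-case ratio of asymptotic variance to the bound lies between $c\chi/\log^3\chi$ and $c'\chi$ for large $\chi$. The two-step estimator has ratio one.

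***Index Terms*—** Structured scatter matrix, t-distribution, convex M-estimators, Cramér-Rao bound, minimax lower bound.

## 1. INTRODUCTION

Prior knowledge about a scatter matrix often takes the form of convex constraints. The negative log-likelihood of the t-distribution is not convex in that matrix, so these constraints do not lead to a convex estimation problem. Mériaux, Ren, El Korso, Breloy and Forster [1] avoid the difficulty by first computing the unstructured Maximum Likelihood (ML) estimate. They then fit the structure by least squares, with weights built from that estimate. The result asymptotically attains the Cramér-Rao Bound (CRB).

A natural improvement would be to remove the first step and solve

$$\widehat\mu=\arg\min_\mu\sum_{n=1}^N\rho(y_n,\mu),\tag{1}$$

where the scatter matrix is affine in $\mu$ and the loss $\rho$ is convex in $\mu$. The loss could be designed for the structure and for the degrees of freedom.

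We show that this improvement is impossible for Fisher-consistent losses with square-integrable subgradients. Some efficiency is lost on every structure with at least two parameters (Theorem 1). On one explicit structure the loss of efficiency is unbounded, and we determine its minimax order up to a logarithmic factor (Theorems 2 and 3).

Section 2 discusses earlier work and Section 3 states the problem. Section 4 introduces the structure and a nearly optimal convex loss for it. Section 5 contains the theorems and their proofs.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\operatorname{cond}(\cdot)$ is the ratio of extreme eigenvalues. Complex spaces are treated as real spaces when differentiating, and $\partial_v$ is the derivative in direction $v$. The symbol $\lesssim$ hides a constant depending only on the dimension $m$ and the degrees of freedom $d$.

## 2. RELATION TO PRIOR WORK

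The estimator of [1] and its extension SESAME [2] descend from covariance matching [3]. COCA [4] is a convex relaxation of Tyler's moment equations. These criteria couple the observations, so they are not of the form (1). For Gaussian linear covariance models, [5] shows that the negative log-likelihood is convex on a data-dependent region, which contains the true matrix with high probability in large enough samples. None of these works bounds the performance of a general convex loss.

The closest lower bound is due to Feng, Kao, Xu and Samworth [6], who find the best convex function of the residual in linear regression. It is efficient exactly when the error density is log-concave, and its efficiency for Cauchy errors is about $0.878$. Barriers are also known for convex residual losses in heteroskedastic regression [7] and for convex penalties in high dimension [8]. Here the loss may depend on the observation and the parameter in any way. Its worst-case efficiency is nevertheless zero within one regular parametric family of fixed dimension. We know of no earlier result of this kind for scatter matrices.

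Three earlier ideas are used below. The proof of Theorem 1 exploits the symmetry of a Hessian, as in work on Osband's principle [9] and on the gap between M- and Z-estimators [10]. Our structure is a version of seemingly unrelated regressions [11], whose likelihood can be multimodal [12]. The integration by parts against a weight in Theorem 2 is in the spirit of the van Trees inequality [13].

## 3. BACKGROUND AND PROBLEM SETUP

### 3.1. The complex t-distribution

Fix $d\in(0,\infty)$. The centered t-distribution on $\mathbb C^m$ with scatter matrix $R$ has density $p_R=c_{d,m}\exp(-\ell)$, where

$$\ell(y,R)=(d+m)\log(d+y^HR^{-1}y)+\log\det R.$$

It is the law of a $\mathcal{CN}(0,R)$ vector multiplied by an independent positive scalar [14]. Directly from the density,

$$\kappa^{-1}I\preceq R,R'\preceq\kappa I\quad\Longrightarrow\quad p_{R'}/p_R\le\kappa^{2d+4m}.\tag{2}$$

### 3.2. Fisher information

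An *affine structure* is a family of positive definite matrices $R(\mu)=R_0+\sum_{k=1}^P\mu_kR_k$, $\mu\in\Theta$. Here $\Theta\subset\mathbb R^P$ is open and convex, and $R_1,\dots,R_P$ are linearly independent Hermitian matrices. We write $p_\mu$ and $\mathbb E_\mu$ for the corresponding density and expectation.

The first two derivatives of $\ell$ in $\mu$ are locally bounded, uniformly in $y$. Hence, uniformly in $y$,

$$p_\nu/p_\mu=1-\nabla\ell(y,\mu)^T(\nu-\mu)+O(|\nu-\mu|^2).\tag{3}$$

Let $F=\mathbb E_\mu[\nabla\ell\,\nabla\ell^T]$ be the Fisher information. For a direction $h$, put $\Delta=R^{-1/2}(\sum_kh_kR_k)R^{-1/2}$. Then [15]

$$\|h\|_\mu^2:=h^TFh=\frac{(d+m)|\Delta|^2-(\operatorname{Tr}\Delta)^2}{d+m+1}.$$

This formula and direct differentiation of $\ell$ give

$$|\Delta|\lesssim\|h\|_\mu\le|\Delta|,\qquad\sup_y|\partial_h\ell(y,\mu)|\lesssim\|h\|_\mu.\tag{4}$$

### 3.3. Problem setup

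A loss $\rho:\mathbb C^m\times\Theta\to\mathbb R$ is called *admissible* if it is measurable in $y$, convex in $\mu$, and has a jointly measurable subgradient $\psi(y,\mu)$ such that

$$\mathbb E_\mu|\psi(y,\mu)|^2<\infty,\qquad\mathbb E_\mu\psi(y,\mu)=0\qquad\text{for all }\mu\in\Theta.$$

The second condition is Fisher consistency. No smoothness or equivariance is assumed. Define

$$V=\mathbb E_\mu[\psi\psi^T],\qquad H=\mathbb E_\mu[\psi\,\nabla\ell^T].$$

A convex M-estimator is asymptotically normal with the sandwich covariance when the population risk has a positive definite Hessian at its minimizer and the subgradients are square integrable nearby [16, 17]. Lemma 1 below verifies the integrability and identifies the Hessian as $H$. Thus, for nonsingular $H$, the estimator (1) satisfies

$$\sqrt N(\widehat\mu-\mu)\xrightarrow{d}\mathcal N(0,\Gamma),\qquad\Gamma=H^{-1}VH^{-1}.$$

We measure its inefficiency by

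$$K_\rho(\mu)=\max_{h\ne0}\frac{h^T\Gamma h}{h^TF^{-1}h},$$

with $K_\rho=\infty$ when $H$ is singular. The efficiency is $1/K_\rho$. We always have $K_\rho\ge1$, because

$$V-HF^{-1}H=\operatorname{Cov}(\psi-HF^{-1}\nabla\ell)\succeq0.\tag{5}$$

For the two-step estimator, the corresponding ratio is $1$ at every $\mu$ [1, Theorem 2].

The inequality $K_\rho(\mu)\le K$ gives $V\preceq KHF^{-1}H$, that is,

$$\big(\mathbb E_\mu|h^T\psi|^2\big)^{1/2}\le\sqrt K\sup_{\|h'\|_\mu\le1}h^THh'\qquad\text{for all }h.\tag{6}$$

Both $K_\rho$ and (6) are invariant under smooth changes of coordinates, with $\psi$ and $\nabla\ell$ transformed by the chain rule. Convexity always refers to the affine coordinates.

## 4. PROPOSED STRUCTURE AND LOSS

### 4.1. The structure

Take $m=10$ and write $y=(x,z)$, with $x=(x_1,\dots,x_4)\in(\mathbb C^2)^4$ and $z\in\mathbb C^2$. Consider the unit vectors

$$b_1=\binom01,\quad b_2=\frac1{\sqrt2}\binom11,\quad b_3=\frac1{\sqrt2}\binom{-1}1,\quad b_4=\frac1{\sqrt2}\binom{\mathrm i}1.$$

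The matrices $b_jb_j^H$ form a basis of the Hermitian $2\times2$ matrices. For $\beta=(\beta_1,\dots,\beta_4)\in(\mathbb C^2)^4$, set

$$B=B(\beta)=[\,b_1\beta_1^T\ \cdots\ b_4\beta_4^T\,],\qquad\text{so that}\quad BB^H=\sum_j|\beta_j|^2b_jb_j^H.$$

Our structure is

$$\mathscr S=\left\{\begin{pmatrix}I_8&B^H\\B&C\end{pmatrix}:\ |\beta|<1,\ \ BB^H\prec C\prec2I\right\}.$$

It is affine in $\mu=(\beta,C)$, with $P=20$. It is convex because $BB^H\prec C$ just expresses positive definiteness.

Put $\Sigma=C-BB^H$ and $e=z-Bx$. Then

$$R=U\operatorname{diag}(I,\Sigma)U^H,\qquad U=\begin{pmatrix}I&0\\B&I\end{pmatrix},\tag{7}$$

so $(x,e)$ is t-distributed with scatter $\operatorname{diag}(I,\Sigma)$. In array terms, eight reference channels record white signals $x$. Two sensors receive these signals with known steering vectors and unknown gains $\beta$, in noise of unknown scatter $\Sigma$.

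We often use the non-affine coordinates $(\beta,\Sigma)$, and denote the two components of $\psi$ in these coordinates by $g\in\mathbb C^8$ and $G\in\mathbb C^{2\times2}$. Note that $G$ is also the $C$-component of $\psi$. The change of coordinates and its inverse have bounded Jacobians. Differentiating (7) in a direction $(v,S)$ of $(\beta,\Sigma)$ gives

$$|\Delta|^2=2\sum_j|v_j|^2\,b_j^H\Sigma^{-1}b_j+|\Sigma^{-1/2}S\Sigma^{-1/2}|^2.\tag{8}$$

### 4.2. A convex loss

Let $\sigma^2=(d+|x|^2)/(d+7)$, and let a tilde denote division by $\sigma$. The vector $\tilde x$ has a unitarily invariant law, with $|\tilde x|^2<d+7$ and $\mathbb E[\tilde x\tilde x^H]=c_0I$, where $c_0=(d+7)/(d+8)$.

At the true parameter, the conditional density of $\tilde e$ given $x$ is proportional to $(d+7+\tilde e^H\Sigma^{-1}\tilde e)^{-(d+10)}$. Hence $\tilde e$ is independent of $x$, centered, and has covariance $\Sigma$ and finite moments of order $16$. It follows that

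$$T_j=c_0^{-1}(b_j^H\tilde z)\,\overline{\tilde x_j}$$

is unbiased for $\beta_j$. With $T=(T_1,\dots,T_4)$ and $\tilde e=\tilde z-B\tilde x$, define

$$\rho^\star(y;\beta,C)=\big|C-BB^H-\tilde e\tilde e^H\big|^2+4(d+8)\,|\beta-T|^2+|\tilde e|.\tag{9}$$

To check convexity, let $M=C-BB^H-\tilde e\tilde e^H\preceq2I$. Along a line in $(\beta,C)$ with $\beta$-velocity $v$, we have $M''=-2W$, where

$$W=B(v)(I+\tilde x\tilde x^H)B(v)^H\succeq0,\qquad\operatorname{Tr}W\le(d+8)|v|^2.$$

Therefore $(|M|^2)''\ge-4\operatorname{Tr}(MW)\ge-8(d+8)|v|^2$. The first two terms of (9) thus have a convex sum, and the third term is convex.

## 5. ASYMPTOTIC PERFORMANCES

### 5.1. Regularity of admissible losses

Let $u_1,\dots,u_P$ be the coordinate vectors, and set $a(\mu)=\mathbb E_\mu|\psi(y,\mu)|$.

**Lemma 1.** *Let $\rho$ be admissible on an affine structure.*

*(i) Near each $\mu$, $|\psi(y,\cdot)|$ is bounded by a function of $y$ that is square integrable under $p_\mu$. The matrices $H$ and $V$ are continuous in $\mu$. Moreover, $H(\mu)$ is the Hessian at $\nu=\mu$ of the risk $\mathbb E_\mu[\rho(y,\nu)-\rho(y,\mu)]$, so it is symmetric and positive semidefinite.*

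*(ii) Let $\kappa\ge2$. Suppose that $\mu$ and the points $\nu\pm u_k/\kappa$ lie in $\Theta$, within distance $\kappa$ of one another, and have scatter matrices between $\kappa^{-1}I$ and $\kappa I$. Then $a(\nu)\le\kappa^{c}a(\mu)$, where $c$ depends only on $d$ and $m$.*

*Proof.* Consider the nonnegative convex function

$$D(\nu)=\rho(y,\nu)-\rho(y,\mu)-\psi(y,\mu)^T(\nu-\mu)\le\big(\psi(y,\nu)-\psi(y,\mu)\big)^T(\nu-\mu).$$

Fisher consistency at $\nu$ and at $\mu$ gives

$$\mathbb E_\nu D(\nu)\le-\mathbb E_\mu\big[(p_\nu/p_\mu-1)\psi(y,\mu)\big]^T(\nu-\mu)\le\|p_\nu/p_\mu-1\|_\infty\,|\nu-\mu|\,a(\mu).\tag{10}$$

Also, $\psi(y,\nu)-\psi(y,\mu)$ is a subgradient of $D\ge0$ at $\nu$. Whenever the points $\nu\pm su_k$ lie in $\Theta$, this implies

$$|\psi(y,\nu)-\psi(y,\mu)|\le s^{-1}\sum_{k,\pm}D(\nu\pm su_k).\tag{11}$$

For (ii), apply $\mathbb E_\nu$ to (11) with $s=1/\kappa$. Change the measure in each term using (2), and then use (10). With $\Lambda=\kappa^{2d+4m}$, this gives $a(\nu)\le(\Lambda+2P\kappa^2\Lambda^2)a(\mu)$, and $P\le m^2$.

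For (i), fix a small cube around $\mu$. On it, $D$ is bounded by its largest value at a vertex, which is square integrable by (2). Inequality (11) then gives the stated domination.

By (3) and (10), $\mathbb E_\mu D(\nu)=O(|\nu-\mu|^2)$. The monotone limits of $D(\mu\pm su_k)/s$ as $s\downarrow0$ therefore vanish almost surely. So $\rho(y,\cdot)$ is almost surely differentiable at $\mu$, and $\psi(y,\nu)\to\psi(y,\mu)$ almost surely as $\nu\to\mu$.

Dominated convergence now gives the continuity of $H$ and $V$. It also shows that the gradient of the risk at $\nu$ is

$$\mathbb E_\mu\psi(y,\nu)=\mathbb E_\mu\big[(1-p_\nu/p_\mu)\psi(y,\nu)\big]=H(\mu)(\nu-\mu)+o(|\nu-\mu|).\qquad\blacksquare$$

### 5.2. Efficiency fails on every structure with at least two parameters

**Theorem 1.** *For any affine structure with $P\ge2$, any $d<\infty$ and any admissible loss, the set $\{\mu:K_\rho(\mu)=1\}$ is nowhere dense in $\Theta$.*

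*Proof.* Suppose otherwise. By continuity, there is a ball on which $H$ is nonsingular and $V=HF^{-1}H$. Put $A=HF^{-1}$, which is continuous. By (5) and Fubini's theorem, for every $y$ in a set $\mathcal Y$ of full measure,

$$\nabla\rho(y,\mu)=A(\mu)\nabla\ell(y,\mu)\tag{12}$$

for almost every $\mu$ in the ball. The right side is continuous, so $\rho(y,\cdot)$ is $C^1$ and (12) holds throughout the ball.

Since $F$ is nonsingular, we may shrink the ball and choose $y_1,\dots,y_P\in\mathcal Y$ whose gradients $\nabla\ell(y_i,\cdot)$ are linearly independent on it. Then

$$A=[\nabla\rho(y_i,\cdot)]_i\,[\nabla\ell(y_i,\cdot)]_i^{-1}.$$

The gradient of a convex function is differentiable almost everywhere, by Alexandrov's theorem [18]. Hence so is $A$.

Fix a point where $A$ is differentiable. The Jacobian of $A\nabla\ell(y,\cdot)$ there is symmetric for $y\in\mathcal Y$, and by continuity for all $y$. Let $y\ne0$ and $q=y^HR(\mu)^{-1}y$, and replace $y$ by $\sqrt s\,y$. The Jacobian becomes a rational function of $s$. Its only term that can have a double pole is

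$$-(d+m)\frac{s^2}{(d+sq)^2}\,A\,\nabla q\,\nabla q^T.$$

Thus $A\nabla q\nabla q^T$ is symmetric, so $\nabla q(y)$ lies in an eigenspace of $A$ for every $y$.

The map $y\mapsto\nabla q(y)$ is a real polynomial map, and $\mathbb C^m$ is not a finite union of proper real algebraic subsets. A single eigenspace therefore contains every $\nabla q(y)$. These vectors span $\mathbb R^P$, because

$$h^T\nabla q(y)=-y^HR^{-1}\Big(\sum_kh_kR_k\Big)R^{-1}y$$

vanishes for all $y$ only if $h=0$. So $A=\lambda(\mu)I$ almost everywhere, and everywhere by continuity. Here $\lambda>0$, since $H=\lambda F$.

In the local coordinates $t_i=\ell(y_i,\mu)$, equation (12) reads $\mathrm d\rho(y_i,\cdot)=\lambda\,\mathrm dt_i$. Hence $\lambda$ is a function of $t_1$ alone and also of $t_2$ alone, so it is constant on a smaller ball. On that ball, $\ell(y,\cdot)$ is convex for every $y\in\mathcal Y$. Letting $y\to0$ shows that $\log\det R(\mu)$ is convex, whereas it is strictly concave. ∎

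Neither hypothesis can be dropped. For the one-parameter structure $R=\mu R_1$, the function $\mu\,\partial_\mu\ell$ is nondecreasing in $\mu$, and its primitive is an efficient convex loss. For unstructured Gaussian data, the loss $|R-yy^H|^2$ is efficient.

### 5.3. The inefficiency is unbounded on $\mathscr S$

**Theorem 2.** *For each $d\in(0,\infty)$ there are $c,\chi_0>0$ with the following property. For every $\chi\ge\chi_0$ and every admissible loss $\rho$ on $\mathscr S$, some $R\in\mathscr S$ satisfies*

$$\operatorname{cond}(\Sigma)\le\chi,\qquad\operatorname{cond}(R)\le\chi^3,\qquad K_\rho\ge\frac{c\,\chi}{\log^3\chi}.$$

The constants do not depend on the loss, which may therefore be tuned to $\chi$.

The idea is as follows. To estimate $\beta$ efficiently, a loss must respond strongly to the orientation of a small matrix $\Sigma$. But each observation leaves certain changes of $\beta$ undetected, and these changes trace parabolas in $\mathscr S$. Convexity across the parabolas limits the response to $\Sigma$.

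*Proof.* Put $\delta=3/\chi$, which we take small enough in terms of $d$.

**Step 1: a test family and a weight.** For $\theta=(\beta,\gamma)$ in $\mathcal B=\{\theta\in\mathbb C^8\times\mathbb C:|\theta|\le1/2\}$, consider the point with coordinates $(\beta,\Sigma_\gamma)$, where

$$\Sigma_\gamma=\delta^2\begin{pmatrix}1&\bar\gamma\\\gamma&|\gamma|^2+\delta\end{pmatrix},\qquad e^H\Sigma_\gamma^{-1}e=\frac{|e_1|^2}{\delta^2}+\frac{|e_2-\gamma e_1|^2}{\delta^3}.\tag{13}$$

We have $\det\Sigma_\gamma=\delta^5$ and $\operatorname{Tr}\Sigma_\gamma\le\frac32\delta^2$, so the eigenvalues lie in $[\frac23\delta^3,\frac32\delta^2]$. The matrices $U$ and $U^{-1}$ in (7) have operator norm at most $2$, so $\frac16\delta^3I\preceq R\preceq4I$. All these points lie in $\mathscr S$ and satisfy both condition number bounds.

Let $K=\sup_{\mathcal B}K_\rho$. It suffices to prove $K\gtrsim1/(\delta\log^3(1/\delta))$, so we may assume $K\le1/\delta$.

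Write $f(y,\theta)$ for the loss on this family. It is locally Lipschitz in $\theta$. Wherever it is differentiable, in $\theta$ or along a line, the subgradient inequality shows that its derivative is obtained from $(g,G)$ by the chain rule. Define the following functions of $\theta$:

$$a_g=(\mathbb E_\theta|g|^2)^{1/2},\qquad a_G=\mathbb E_\theta|G|,\qquad\eta=\operatorname{Tr}H_{\beta\beta},$$

where $H$ is written in the coordinates $(\beta,\Sigma)$.

By (4) and (6), $a\lesssim a_g+a_G\lesssim\sqrt K\,a$. Also $a>0$, since $H$ is nonsingular. Lemma 1(ii) applies to any two points of the family with $\kappa=\delta^{-4}$. Hence, for some $c_1=c_1(d)>0$,

$$\sup_{\mathcal B}(a_g+a_G)\le\delta^{-c_1}\inf_{\mathcal B}(a_g+a_G).\tag{14}$$

Set $L=4(c_1+2)\log(1/\delta)$ and define the weights

$$w(\theta)=\big(\exp(-L|\theta|)-\exp(-L/4)\big)_+,\qquad w^*=w+\exp(-L/4)\,\mathbf 1_{\mathcal B}.$$

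The function $w$ is Lipschitz and supported in $|\theta|\le1/4$. It satisfies

$$|\nabla w|\le Lw^*\ \text{ a.e.},\qquad w(\theta)\le3w^*(\theta')\quad\text{if }|\theta-\theta'|\le1/L.\tag{15}$$

Let $\langle\cdot\rangle$ and $\langle\cdot\rangle^*$ denote integration against $w\,\mathrm d\theta$ and $w^*\,\mathrm d\theta$. Since $\int w\gtrsim L^{-18}$ and $\exp(-L/4)=\delta^{c_1+2}$, (14) gives

$$\langle a_g\rangle^*\le\langle a_g\rangle+\delta\langle a_g+a_G\rangle,\qquad\langle a_G\rangle^*\le\langle a_G\rangle+\delta\langle a_g+a_G\rangle.\tag{16}$$

**Step 2: convexity bounds the gradient in $\Sigma$.** Fix $j$ and an observation with $x_j\ne0$. Let $v=v(x)$ be the unit vector whose only nonzero block is $v_j=(x_{j2},-x_{j1})^T/|x_j|$. Then

$$B(v)x=0,\qquad B(v)B(v)^H=b_jb_j^H.$$

Let $\tau=1/L$ and $|\theta|\le1/4$. In the affine coordinates $(\beta,C)$, the midpoint of the test points $(\beta\pm\tau v,\gamma)$ is $(\beta,C+\tau^2b_jb_j^H)$. Convexity and the subgradient inequality give

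$$\tau^2\,b_j^HG(y,\theta)b_j\le\tfrac12\big[f(y,\beta+\tau v,\gamma)+f(y,\beta-\tau v,\gamma)\big]-f(y,\theta).$$

Consequently,

$$\tau^2\big(b_j^HG(y,\theta)b_j\big)_+\le\frac12\int_{-\tau}^{\tau}|g(y,\beta+sv,\gamma)|\,\mathrm ds.$$

Multiply by $w(\theta)p_\theta(y)$ and integrate over $\theta$ with $y$ fixed. Because $B(v)x=0$, we have $p_{\beta+sv,\gamma}(y)=p_{\beta,\gamma}(y)$. We may therefore use (15) and translate $\beta$ by $sv$ on the right side. Integrating then over $y$ yields

$$\tau^2\big\langle\mathbb E_\theta(b_j^HGb_j)_+\big\rangle\le3\tau\langle a_g\rangle^*.$$

Since $\mathbb E_\theta G=0$, the expected positive part is half the expected absolute value. The matrices $b_jb_j^H$ form a basis, so summing over $j$ gives $\langle a_G\rangle\lesssim L\langle a_g\rangle^*$. Combining this with (16), and using that $L\delta$ is small, we obtain

$$\langle a_g\rangle^*\lesssim\langle a_g\rangle,\qquad\langle a_G\rangle\le\langle a_G\rangle^*\lesssim L\langle a_g\rangle.\tag{17}$$

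**Step 3: the average curvature in $\beta$ is small.** Now let $v\in\mathbb C^8$ be a fixed unit vector, and fix $y$ with $x\ne0$. Put $r=e_2-\gamma e_1$. Up to a constant independent of $\theta$,

$$\ell=(d+10)\log Q,\qquad Q=d+|x|^2+|e_1|^2/\delta^2+|r|^2/\delta^3.$$

Note that $|e_1||x|\le\delta Q$ and $|r||x|\le\delta^{3/2}Q$. We have $|\partial_ve_1|\le|x|$ and $\partial_vr=-\xi$, where

$$\xi=(B(v)x)_2-\gamma(B(v)x)_1,\qquad|\xi|\le2|x|.$$

It follows that $|\partial_v\ell|\lesssim\delta^{-3/2}$.

Most of this score can be reproduced by moving $\gamma$ instead of $\beta$. Define

$$\omega=\frac{\xi\,\bar e_1}{|e_1|^2+\delta^3|x|^2},\qquad\varphi=\frac{|x|}{(|e_1|^2+\delta^3|x|^2)^{1/2}}\le\delta^{-3/2},$$

and view $\omega$ as a vector field in the $\gamma$-plane. Since $\xi$ does not depend on $\beta$ and $e_1$ does not depend on $\gamma$,

$$|\omega|+|\operatorname{div}_\gamma\omega|\lesssim\varphi,\qquad|\partial_v\omega|\lesssim\varphi^2.$$

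From $\partial_\omega r=-\omega e_1$ we get $(\partial_v-\partial_\omega)r=-\xi\delta^3\varphi^2$. Therefore

$$|(\partial_v-\partial_\omega)\ell|\lesssim\delta^{-1}+\delta^{3/2}\varphi^2\le\delta^{-1}+\varphi.\tag{18}$$

Under $p_\theta$, the random scale of the t-distribution cancels in $Z=|e_1|^2/(\delta^2|x|^2)$. Thus $Z$ is a ratio of independent $\mathrm{Gamma}(1)$ and $\mathrm{Gamma}(8)$ variables, and its density is at most $8$. Hence

$$\mathbb E_\theta\varphi^2=\delta^{-2}\,\mathbb E\,(Z+\delta)^{-1}\lesssim L\delta^{-2}.\tag{19}$$

The field $X=w\,p_\theta(y)\,\omega$ is Lipschitz and compactly supported in $\theta$. The product rule gives

$$w\,p_\theta\,\partial_v\ell=Y-\operatorname{div}_\gamma X,\qquad Y=p_\theta\big[w(\partial_v-\partial_\omega)\ell+\partial_\omega w+w\operatorname{div}_\gamma\omega\big].$$

By (15), (18) and the preceding bounds,

$$|Y|\lesssim w^*p_\theta(\delta^{-1}+L\varphi),\qquad|\partial_vX|\lesssim w^*p_\theta\big[(L+\delta^{-3/2})\varphi+\varphi^2\big]\lesssim w^*p_\theta\,\delta^{-3}.$$

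We next use the identity

$$\int\partial_vf\,\operatorname{div}_\gamma X\,\mathrm d\theta=\int\nabla_\gamma f\cdot\partial_vX\,\mathrm d\theta.$$

For smooth $f$ it follows from two integrations by parts, and it extends to Lipschitz $f$ by mollification. By (13), $|\nabla_\gamma f|\lesssim\delta^2|G|$. Integrating over $y$, we obtain

$$\big\langle\mathbb E_\theta[\partial_vf\,\partial_v\ell]\big\rangle\lesssim\big\langle\mathbb E_\theta[\,|g|(\delta^{-1}+L\varphi)]\big\rangle^*+\delta^{-1}\langle a_G\rangle^*.$$

All these integrals converge absolutely by (14). Apply the Cauchy-Schwarz inequality with (19), use (17), and sum over a real orthonormal basis of directions $v$. This gives

$$\langle\eta\rangle\lesssim L^{3/2}\delta^{-1}\langle a_g\rangle.\tag{20}$$

**Step 4: efficiency requires more curvature.** For $|\gamma|\le1/2$, (13) gives

$$b_j^H\Sigma_\gamma^{-1}b_j\ge\frac{|b_{j2}-\gamma b_{j1}|^2}{\delta^3}\ge\frac1{8\delta^3}\qquad\text{for all }j.$$

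By (4) and (8), any direction $(v',S)$ of Fisher norm at most one therefore satisfies

$$|v'|\lesssim\delta^{3/2},\qquad|S|\lesssim\delta^2,\qquad|\partial_{(0,S)}\ell|\lesssim1.$$

Viewing $H$ as a bilinear form, we deduce

$$H\big((0,S),(0,S)\big)=\mathbb E_\theta\big[\operatorname{Tr}(GS)\,\partial_{(0,S)}\ell\big]\lesssim\delta^2a_G.$$

Since $H\succeq0$, every unit vector $v$ satisfies

$$H\big((v,0),(v',S)\big)\lesssim\delta^{3/2}\eta+\delta\sqrt{\eta\,a_G}.$$

Inequality (6) now gives $a_g\lesssim\sqrt K\,(\delta^{3/2}\eta+\delta\sqrt{\eta\,a_G})$ on $\mathcal B$. Integrate against $w$, and use the Cauchy-Schwarz inequality, (17) and (20):

$$\langle a_g\rangle\lesssim\sqrt{K\delta}\,\big(L^{3/2}+L^{5/4}\big)\langle a_g\rangle.$$

The quantity $\langle a_g\rangle$ is finite by (14), and positive because $H$ is nonsingular. Hence $K\gtrsim1/(\delta L^3)$. ∎

The proof uses the loss only on the convex subset of $\mathscr S$ where $R\succ\chi^{-3}I$. Imposing that noise floor as a constraint therefore does not remove the lower bound.

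### 5.4. The rate is sharp up to the logarithm

**Theorem 3.** *For each $d\in(0,\infty)$, the loss $\rho^\star$ in (9) is admissible on $\mathscr S$, and $K_{\rho^\star}\lesssim\operatorname{cond}(\Sigma)$ at every point.*

*Proof.* Convexity was proved in Section 4.2. In the coordinates $(\beta,\Sigma)$, we have $G=2M=2(\Sigma-\tilde e\tilde e^H)$ and, almost surely,

$$\partial_v\rho^\star=4\operatorname{Re}\big(\tilde e^HMB(v)\tilde x\big)+8(d+8)\operatorname{Re}\big(v^H(\beta-T)\big)-\frac{\operatorname{Re}(\tilde e^HB(v)\tilde x)}{|\tilde e|}.$$

By Section 4.2, $G$ and each of these three terms have mean zero. For $|v|=1$, their second moments are bounded uniformly on $\mathscr S$. Thus $\rho^\star$ is admissible. So are its last term and the sum of its first two terms.

The $\Sigma'$-gradient of the risk at $(\beta',\Sigma')$ is

$$2\big(\Sigma'-\Sigma-c_0B(\beta'-\beta)B(\beta'-\beta)^H\big).$$

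Hence $H_{\Sigma\Sigma}=2I$ and $H_{\beta\Sigma}=0$.

By Lemma 1, the first two terms of (9) together make a positive semidefinite contribution to $H$. For the third term, apply Fatou's lemma to its nonnegative second difference quotients:

$$H_{\beta\beta}(v,v)\ge\mathbb E\left[\frac{|B(v)\tilde x|^2}{|\tilde e|}-\frac{\big(\operatorname{Re}\tilde e^HB(v)\tilde x\big)^2}{|\tilde e|^3}\right]\ge\frac{c_0|v|^2}2\,\mathbb E|\tilde e|^{-1}\ge\frac{c_0|v|^2}{2\sqrt{\operatorname{Tr}\Sigma}}.$$

The middle inequality uses the independence and phase invariance of $\tilde x$. The last one is Jensen's inequality.

We have $H^{-1}\psi=(H_{\beta\beta}^{-1}g,\ \Sigma-\tilde e\tilde e^H)$. By (4) and (8),

$$K_{\rho^\star}\le\mathbb E\|H^{-1}\psi\|_\mu^2\lesssim\frac{\operatorname{Tr}\Sigma}{\lambda_{\min}(\Sigma)}\,\mathbb E|g|^2+\mathbb E\big|I-\Sigma^{-1/2}\tilde e\tilde e^H\Sigma^{-1/2}\big|^2.$$

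The last expectation is finite and depends only on $d$. ∎

Together, Theorems 2 and 3 show that for $\chi\ge\chi_0$,

$$\frac{c\,\chi}{\log^3\chi}\ \le\ \inf_{\rho\ \text{admissible}}\ \ \sup_{R\in\mathscr S:\ \operatorname{cond}(\Sigma)\le\chi}K_\rho\ \le\ c'\chi,$$

with constants depending only on $d$.

## 6. CONCLUSION

Under the t-distribution, no admissible convex loss reproduces the efficiency of the two-step estimator of [1] on an affine structure with at least two parameters. On the structure $\mathscr S$, none stays within a constant factor of the CRB. The minimax inefficiency there is linear in the condition number of the noise, up to a factor $\log^3\chi$.

The unbounded gap is proved for a structure with a known block. For Toeplitz matrices, Theorem 1 gives strict inefficiency outside a nowhere dense set, and we leave open whether that inefficiency must be unbounded.
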